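# Zero-Preserving Smoothing Leaves a Computational Gap in Online Learning of Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning of halfspaces in $\mathbb R^n$ when an adaptive adversary chooses the examples and Gaussian noise of size $\sigma$ is added only to their nonzero entries. We determine the minimax rates up to universal constants. Over $T$ rounds the regret is $\sqrt{Tn\log(n/\sigma)}$ and the realizable mistake bound is $n\log(nT/\sigma)$, both capped at $T$. The existing theory of smoothed online learning gives these bounds with $n^2$ in place of $n$, up to logarithms. When all entries are perturbed, cutting-plane methods achieve a nearly linear mistake bound. Here we prove that they need $\Omega(n^2)$ mistakes. Moreover, every polynomial-time learner needs $n^{7/6-o(1)}$ mistakes under the planted biclique conjecture, and $n^{3/2-o(1)}$ under a conjecture on sparse PCA.

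## 1 Introduction

In online classification, a learner receives points one at a time and guesses each label before it is revealed. Halfspaces are the basic hypothesis class, yet they cannot be learned in this model, even in the plane, because the adversary can run a binary search for the boundary. Smoothed analysis rules out such sequences by adding a little noise to each example (Blum and Dunagan, 2002; Rakhlin et al., 2011). If every coordinate receives noise of size $\sigma$, the examples have a margin, and a polynomial-time cutting-plane method makes $O(n\log(nT/\sigma))$ mistakes (see Block and Simchowitz, 2022).

For many kinds of data, perturbing every coordinate is unrealistic. A word that is absent from a document contributes an exact zero, as does a product that was not bought. Spielman and Teng (2004) raised this objection when they introduced smoothed analysis. They proposed, as an open direction, the study of *zero-preserving* perturbations, which change only the nonzero entries.

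For online learning, the available tools lose a factor of the dimension in this model. The adversary controls the support, so it chooses among $2^n$ mutually singular families of distributions. The general theorem of Haghtalab et al. (2021) pays the VC dimension times the logarithm of a density ratio, and here that ratio is at least $2^n$. The outcome is regret $\widetilde O(n\sqrt T)$ and $\widetilde O(n^2)$ mistakes. This leaves two questions. Is the extra factor of $n$ necessary? If not, can an efficient learner avoid it?

### 1.1 Our contribution

We answer both questions in the negative, the second under average-case hardness assumptions.

**Theorem 1.1** (informal version of Theorems 3.1 and 3.2). *Under zero-preserving perturbations, the minimax regret is $\Theta(\sqrt{Tn\log(n/\sigma)})$ and the minimax number of mistakes is $\Theta(n\log(nT/\sigma))$. For $T=n^2$ and $\sigma=n^{-5}$, the best mistake bounds are as follows.*

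| Learners | Lower bound | Upper bound |
|---|---|---|
| Unrestricted | $\Omega(n\log n)$ | $O(n\log n)$ |
| Deterministic, predicting with a halfspace | $\Omega(n^2)$ | $O(n^2\log n)$ |
| Polynomial time | $n^{7/6-o(1)}$ or $n^{3/2-o(1)}$ (conditional) | $O(n^2\log n)$ |

The gap needs both the zeros and the adversarial order. Full perturbation removes it, as noted above. For i.i.d. examples, refitting by linear programming makes $\widetilde O(n)$ mistakes by the VC bound. We do not determine the exact exponent for polynomial-time learners.

Section 2 defines the model. Section 3 states the results and their components, and Section 4 explains the two main ideas. Complete proofs are in the appendices.

### 1.2 Related work

**Smoothed online learning.** Haghtalab et al. (2020, 2021) and Block et al. (2022) assume a bounded density with respect to one base measure. Block and Simchowitz (2022) also treat adversaries whose one-dimensional projections have bounded densities. That condition fails here, since a projection can be identically zero. Our upper bounds use brackets that are small under every available distribution, following Haghtalab et al. (2020) and Block et al. (2023), together with a tree of experts as in Cesa-Bianchi and Lugosi (1999).

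**Other perturbation models.** Sankar et al. (2006) study zero-preserving perturbations of symmetric matrices, with the diagonal always perturbed. Chandrasekaran et al. (2024) and Kou and Meka (2025) smooth the benchmark in batch agnostic learning, which is a different problem.

**Covering all supports at once.** Bai et al. (2019, Appendix C.1) cover the sphere with $\exp(O(n\log(n/\epsilon)))$ points so that the direction of every coordinate subvector is approximated. They sort the coordinates, discretize the ratios and cut at large gaps. Lemma 3.3 is a version of their result, and we include a short proof.

**Computational gaps.** Blum (1994) separates efficient PAC learning from efficient online learning with a cryptographic concept class. Kelner et al. (2024) and Buhai et al. (2024) reduce negative-spike sparse PCA to sparse regression. Brennan and Bresler (2020) turn planted bicliques into imbalanced sparse Gaussian mixtures by linear maps. Our two hard blocks adapt these reductions, and one of them uses the private-coordinate device of Freund and Schapire (1999). The new step is Lemma 3.9, which converts hardness for sparse targets into a superlinear mistake bound for unrestricted halfspaces.

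## 2 Preliminaries

**Problem setup.** The parameters $n\ge2$, $T\ge1$ and $\sigma\in(0,1]$ are known. Let $h_w(x)=+1$ if $\langle w,x\rangle>0$, and $h_w(x)=-1$ otherwise. In round $t$ the adversary, knowing the past, picks a *center* $c_t\in[-1,1]^n$. The example is
$$x_{t,i}=\begin{cases}c_{t,i}+\sigma g_{t,i},&c_{t,i}\ne0,\\0,&c_{t,i}=0,\end{cases}$$
where the $g_{t,i}$ are fresh independent standard Gaussians. The learner sees $x_t$ and predicts $\hat y_t$. The adversary chooses the label $y_t$ after seeing $x_t$, but without seeing $\hat y_t$. The regret is
$$\mathbb E\Big[\sum_{t\le T}\mathbb 1\{\hat y_t\ne y_t\}-\min_{w\in\mathbb R^n}\sum_{t\le T}\mathbb 1\{h_w(x_t)\ne y_t\}\Big],$$
and $\mathsf{Reg}$ denotes its minimax value.

A *realizable* adversary draws a target $w^\star$ before play and sets $y_t=h_{w^\star}(x_t)$. We write $\mathsf{Mis}$ for the minimax expected number of mistakes against such adversaries. An adversary is *oblivious* if it also draws all centers before play.

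**Restricted learners.** An *announcing* learner reveals a pair $(w_t,b_t)$ before $c_t$ is chosen, and predicts $+1$ exactly when $\langle w_t,x_t\rangle+b_t>0$. Every deterministic learner that predicts with a halfspace computed from past rounds is of this kind, since the adversary can simulate it. Examples are the Perceptron, Winnow and cutting-plane methods.

Running times count arithmetic operations, square roots and Gaussian draws at unit cost.

**Hardness assumptions.** A test *distinguishes* two sequences of distributions if both of its error probabilities tend to zero. The following assumptions are used only in Theorem 3.2(c).

**Assumption 2.1** (planted biclique; Brennan and Bresler, 2020). Let $M,N$ be polynomially related, $a=o(\sqrt M)$ and $b=o(\sqrt N)$. No polynomial-time test distinguishes a uniform matrix in $\{\pm1\}^{M\times N}$ from one in which a uniformly placed $a\times b$ submatrix has been set to $+1$.

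**Assumption 2.2** (negative-spike sparse PCA). Fix $\kappa\in(0,1)$. Let $k$ be the least odd integer with $k\ge\sqrt d$. Let $v\in\mathbb R^d$ be uniform among vectors with $k$ entries $\pm k^{-1/2}$ and all other entries zero. No polynomial-time test distinguishes $\lfloor d^{1-\kappa}\rfloor$ samples of $\mathsf N(0,I)$ from as many samples of $\mathsf N(0,I-(1-d^{-6})vv^\top)$.

Assumption 2.2 is an instance of the $k^2$-sample barrier for near-critical negative spikes, for which Kelner et al. (2024) give low-degree evidence.

**Notation.** The vector $w_S$ is the restriction of $w$ to $S\subseteq[n]$. Logarithms are natural unless marked. The letters $c,C$ denote positive universal constants, and $\asymp$ is equality up to such constants. We put $\Lambda=n\log(n/\sigma)$.

## 3 Main Result

**Theorem 3.1** (Minimax rates). *For all $n\ge2$, $T\ge1$ and $\sigma\in(0,1]$,*
$$\mathsf{Reg}\asymp\min\big\{T,\sqrt{Tn\log(n/\sigma)}\big\},\qquad \mathsf{Mis}\asymp\min\big\{T,\;n\log(nT/\sigma)\big\}.$$
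*The lower bounds hold even if every example has at most two nonzero entries.*

**Theorem 3.2** (Restricted learners). *The following hold against realizable adversaries.*

*(a) A deterministic polynomial-time announcing learner makes $O(n^2\log(nT/\sigma))$ expected mistakes.*

*(b) If $n$ is large, $T\ge n^2$ and $\sigma\le n^{-2}$, every announcing learner can be forced to make $n^2/40$ expected mistakes.*

*(c) Let $T=n^2$, $\sigma=n^{-5}$ and $\alpha>0$. Under Assumption 2.1, no polynomial-time learner makes $O(n^{7/6-\alpha})$ expected mistakes against all oblivious adversaries. Under Assumption 2.2, none makes $O(n^{3/2-\alpha})$.*

The learners in (c) may be randomized and may predict in any way. The proofs have four steps.

1. Round every halfspace into a set of size $\exp(\widetilde O(n))$, accurately on every support (Section 3.1).
2. Aggregate the rounded halfspaces, and match the resulting bounds with sorting and binary search (Section 3.2).
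3. Analyze announcing learners (Section 3.3).
4. Stack many hard sparse problems on the same coordinates (Section 3.4).

### 3.1 Rounding on all supports

**Lemma 3.3** (Rounding; cf. Bai et al., 2019). *For $\epsilon\in(0,1/2]$ there are a set $V\subset[-1,1]^n$ with $|V|\le(3n/\epsilon^2)^n$ and a map $w\mapsto\bar w\in V$ with the following properties. The vectors $w$ and $\bar w$ have the same support. Nonzero entries of $\bar w$ have magnitude at least $(\epsilon/2)^n$. Whenever $w_S\ne0$,*
$$\left\|\frac{w_S}{\|w_S\|_\infty}-\frac{\bar w_S}{\|\bar w_S\|_\infty}\right\|_\infty\le\epsilon .$$

For $v\in V$, define its *uncertainty region* by
$$U(v)=\big\{x:\ v_S\ne0\ \text{ and }\ |\langle v,x\rangle|\le\epsilon\|v_S\|_\infty\|x\|_1,\ \text{ where }S=\operatorname{supp}x\big\}.$$

**Proposition 3.4** (Uniform brackets). *Let $\delta\in(0,1]$ and $\epsilon=\delta\sigma/(6n)$. Then $\log|V|\le10n\log(n/(\sigma\delta))$, and:*

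*(a) $h_w(x)=h_{\bar w}(x)$ whenever $x\notin U(\bar w)$;*

*(b) for every center and every $v\in V$, the example lies in $U(v)$ with probability at most $\delta$;*

*(c) for every adversary, $\mathbb E\max_{v\in V}\#\{t\le T:x_t\in U(v)\}\le2\delta T+\log|V|$.*

### 3.2 From brackets to minimax rates

Weighted Majority on $V$ gives the upper bound on $\mathsf{Mis}$. For the regret, we combine a sequence of finer and finer sets $V$, which removes $T$ from the logarithm.

For the lower bounds, consider a complete binary tree with a center at each internal node and a halfspace at each leaf. An example is *decisive* at a node if all leaves below one child label it $+1$ and all leaves below the other label it $-1$. The tree is *shattered* if, at every internal node, the perturbed center is decisive with probability at least $1/2$.

**Proposition 3.5** (Shattered trees). *There is a shattered tree of depth at least $c\Lambda$ whose centers have two nonzero entries. Any shattered tree of depth $D$ gives $\mathsf{Reg}\ge c\sqrt{T\min\{T,D\}}$.*

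**Proposition 3.6** (Sources of mistakes). *Using centers with at most two nonzero entries, a realizable adversary can force $c\min\{T,n\log n\}$ expected mistakes. If $T\ge n$, it can also force each of $c\min\{T,n\lfloor\log_2(1/\sigma)\rfloor\}$ and $cn\log(T/n)$.*

The upper bounds extend to relative perturbations, with only a doubly logarithmic dependence on the range of the data.

**Proposition 3.7** (Relative perturbations). *Suppose instead that $x_{t,i}=c_{t,i}(1+\sigma g_{t,i})$, where $|c_{t,i}|\in\{0\}\cup[1/\Gamma,1]$ and $\Gamma\ge1$. Then the upper bounds of Theorem 3.1 hold with $\sigma$ replaced by $\sigma/(2\log(e\Gamma))$.*

### 3.3 Announcing learners

With high probability, the rounded target separates the examples with margin $\exp(-O(n\log(nT/\sigma)))$. A cutting-plane method pays $n$ times the logarithm of the inverse margin, which gives Theorem 3.2(a).

For part (b), the adversary uses $\Omega(n)$ centers that sum to zero. An announced halfspace cannot be positive on all of them and negative on all their negations. The target, however, does this for all but one. Finding that one costs $\Omega(n)$ mistakes and uses up only one coordinate.

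### 3.4 Polynomial-time learners

**Definition 3.8** (Block). Let $d\to\infty$, with $k,m\le d$ and $m\to\infty$. A *$(d,m,k)$-block* is a pair of distributions $P,Q$ on sequences $z_1,\dots,z_m\in[-1,1]^d$ with two properties.

- A polynomial-time sampler outputs a sequence with law $P$, together with a vector $u$ that has at most $k$ nonzero entries and $\|u\|_1\le1$. With probability $1-o(1/d)$, we have $\langle u,z_t\rangle\ge d^{-4}$ for all $t$.
- $Q$ is within total variation $o(1)$ of a law that is invariant under negating any one $z_t$.

The block is *hard* if no polynomial-time test distinguishes $P$ from $Q$.

**Lemma 3.9** (Stacking). *Suppose a hard $(d,m,k)$-block exists. For $n=2d$, $T=n^2$ and $\sigma=n^{-5}$, no polynomial-time learner makes $o(dm/k)$ expected mistakes against all oblivious realizable adversaries.*

**Proposition 3.10** (Hard blocks). *For every $\alpha>0$, Assumption 2.1 gives a hard block with $m/k\ge d^{1/6-\alpha}$, and Assumption 2.2 gives one with $m/k\ge d^{1/2-\alpha}$.*

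Theorem 3.2(c) follows from Lemma 3.9 and Proposition 3.10, applied with $\alpha/2$.

## 4 Proof Highlights

### 4.1 Large weights with short descriptions

Zeros let the adversary switch off the largest weights and expose the smaller ones. The target can therefore have $n$ widely separated scales, all of which matter. A Euclidean net that resolves the smallest scale spends $\widetilde O(n)$ bits on each coordinate.

On a given support, however, the noise hides everything except the leading digits of the largest active weights. It is enough to store each weight's leading digits and its exponent. Very large gaps between exponents can be shortened without affecting any support, so each exponent also needs only logarithmically many bits.

### 4.2 Reusing the decoy coordinates

Suppose $k$ relevant coordinates can be hidden among $d$, so that an efficient learner cannot predict $m\gg k$ labels. Afterwards, the adversary sets those $k$ coordinates to zero forever. The other $d-k$ weights are constrained only to be tiny. They can therefore hold a new instance at a much smaller scale.

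Each repetition costs the learner about $m/2$ mistakes and costs the adversary only $k$ coordinates. The total is of order $dm/k$. Under full perturbation this fails, because noise on the retired coordinates would overwhelm all later instances.

## 5 Discussion

We end with two questions that remain open.

**The exponent for efficient learners.** Under Assumption 2.2, it lies between $3/2$ and $2$. By Lemma 3.9, an efficient learner with $O(n^{2-\alpha})$ mistakes would distinguish every block with $m=d$ and $k=o(d^\alpha)$. Improving the upper bound is thus tied to attribute-efficient learning of sparse halfspaces with small margin, a close relative of the decision list problem studied by Klivans and Servedio (2006).

**Large noise and very sparse examples.** Our hard instances use polynomially small noise and polynomially large supports. We do not know whether an efficient learner can make $\widetilde O(n)$ mistakes when $\sigma$ is constant, or when all supports have bounded size.

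## A Technical tools

Besides standard Gaussian and Chernoff tail bounds, we use the following results.

**Fact A.1** (Littlestone and Warmuth, 1994). Given $N$ binary experts, the best of which makes $L$ mistakes, Weighted Majority makes at most $3(L+\log_2N)$ mistakes.

**Fact A.2** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Run exponential weights with rate $\eta>0$ on $N$ experts with losses in $[0,1]$. Suppose the experts' losses are all equal except in $\nu$ rounds. Then the total weighted loss exceeds that of any expert by at most $(\log N)/\eta+\eta\nu/8$. Rounds with equal losses can be deleted, as they change neither the normalized weights nor the regret.

**Fact A.3** (Vaidya, 1996). Given $N$ and $r\in(0,1)$, there is a deterministic algorithm that proposes points of $\mathbb R^N$, in time $\operatorname{poly}(N,\log(1/r))$ each, with the following property. Suppose each proposal is answered by a hyperplane separating it from a fixed unknown ball of radius $r$ in $[-2,2]^N$. Then there are at most $O(N\log(N/r))$ answers.

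**Fact A.4** (Matrix Bernstein; Tropp, 2012). Let $X$ be an $M\times M$ matrix with independent centered entries, each bounded by $1$ and of variance at most $p$. Then
$$\mathbb P(\|X\|\ge s)\le2M\exp\Big(-\frac{s^2/2}{pM+s/3}\Big).$$

## B Proofs for Section 3.1

### B.1 Proof of Lemma 3.3

Let $G=\lceil\epsilon^{-1}\log(1/\epsilon)\rceil$. Then $G\le\epsilon^{-2}$ and $\epsilon/2\le e^{-\epsilon G}\le\epsilon$.

For each $i$ with $w_i\ne0$, put $a_i=\lfloor\epsilon^{-1}\log|w_i|\rfloor$. Sort the distinct values of $a_i$. Shorten to $G$ every gap between consecutive values that exceeds $G$, and translate so that the largest value is $0$. This gives integers $b_i\in[-(n-1)G,0]$, ordered like the $a_i$. Set $\bar w_i=\operatorname{sign}(w_i)e^{\epsilon b_i}$, and $\bar w_i=0$ if $w_i=0$.

Each entry takes at most $2nG+1\le3n/\epsilon^2$ values. Nonzero entries have magnitude at least $e^{-\epsilon nG}\ge(\epsilon/2)^n$.

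Fix $S$ with $w_S\neq0$, and let $j\in S$ maximize $|w_j|$. It also maximizes $|\bar w_j|$ on $S$. For $i\in S$ with $w_i\ne0$, compare the ratios $|w_i/w_j|$ and $|\bar w_i/\bar w_j|$, which both lie in $(0,1]$.

- If no gap between $a_i$ and $a_j$ was shortened, the ratios agree within a factor $e^\epsilon$. They differ by at most $1-e^{-\epsilon}\le\epsilon$.
- Otherwise $a_j-a_i\ge G+1$ and $b_j-b_i\ge G$. Both ratios are then at most $e^{-\epsilon G}\le\epsilon$.

Since $w_i$ and $\bar w_i$ have the same sign, the claim follows. ∎

### B.2 Proof of Proposition 3.4

We have $|V|\le(108n^3/(\sigma\delta)^2)^n$, and $108\le n^7$. This gives the size bound.

(a) Let $S=\operatorname{supp}x$. If $\bar w_S=0$, both inner products vanish. Otherwise Lemma 3.3 shows that $\langle w,x\rangle/\|w_S\|_\infty$ and $\langle\bar w,x\rangle/\|\bar w_S\|_\infty$ differ by at most $\epsilon\|x\|_1$. The second exceeds $\epsilon\|x\|_1$ in magnitude, so their signs agree.

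(b) Almost surely, $S$ is the support of the center. We may assume $v_S\ne0$ and rescale so that $\|v_S\|_\infty=|v_j|=1$ for some $j\in S$. Let $x_{-j}$ be $x$ without coordinate $j$. Since $|x_j|\le|\langle v,x\rangle|+\|x_{-j}\|_1$, membership in $U(v)$ implies
$$|\langle v,x\rangle|\le\frac{2\epsilon}{1-\epsilon}\|x_{-j}\|_1\le4\epsilon\|x_{-j}\|_1 .$$
Given $x_{-j}$, this confines $x_j$ to an interval of length $8\epsilon\|x_{-j}\|_1$. Using $\mathbb E|x_i|\le1.8$, we get
$$\mathbb P(x\in U(v))\le\frac{8\epsilon\cdot1.8n}{\sigma\sqrt{2\pi}}\le\frac{6n\epsilon}{\sigma}=\delta. \tag{B.1}$$

(c) Let $\nu(v)$ count the visits to $U(v)$. Applying (b) conditionally in each round gives $\mathbb Ee^{\nu(v)}\le(1+(e-1)\delta)^T\le e^{2\delta T}$. By Jensen's inequality,
$$\mathbb E\max_v\nu(v)\le\log\sum_v\mathbb Ee^{\nu(v)}\le2\delta T+\log|V|. \qquad∎$$

## C Proofs for Section 3.2

### C.1 Upper bounds in Theorem 3.1

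Both quantities are trivially at most $T$.

**Mistakes.** Run Weighted Majority on $V$ with $\delta=1/T$. By Proposition 3.4, the rounded target makes at most $2+\log|V|$ expected mistakes. Fact A.1 gives $\mathsf{Mis}\le Cn\log(nT/\sigma)$.

**Regret.** We may assume $T>\Lambda$. For $j\ge0$ put
$$\delta_j=(\sigma/n)^{2^j-1},\qquad H_j=10\cdot2^j\Lambda,\qquad B_j=2\delta_jT+H_j .$$
Let $V_j$ and $U_j(\cdot)$ be given by Proposition 3.4 with $\delta=\delta_j$, so that $\log|V_j|\le H_j$. Let $J\ge1$ be the least index with $\delta_J\le\Lambda/T$. Since $\delta_j\le2^{1-2^j}$, minimality gives
$$2^J\le2+2\log_2(T/\Lambda)\le C\sqrt{T/\Lambda}.$$

Build a tree whose nodes at depth $j\le J$ are the tuples $(v_1,\dots,v_j)$ obtained by rounding a single vector $w$ into $V_1,\dots,V_j$. Each leaf holds one vector that produces its tuple, and incurs that halfspace's zero-one loss. Each node at depth $j<J$ runs exponential weights on its children with rate $\eta_j=\sqrt{H_{j+1}/B_j}$, and incurs their weighted loss. The learner descends from the root at random according to these weights and predicts with the leaf it reaches. Its expected loss equals that of the root.

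Let $\nu_0=T$, and for $j\ge1$ let $\nu_j=\max_{v\in V_j}\#\{t:x_t\in U_j(v)\}$. Then $\mathbb E\nu_j\le B_j$. All leaves below $(v_1,\dots,v_j)$ agree outside $U_j(v_j)$. Hence the children of a node at depth $j$ have unequal losses in at most $\nu_j$ rounds.

Now apply Fact A.2 along the path of an arbitrary comparator $w$. The leaf on this path disagrees with $w$ in at most $\nu_J$ rounds. The resulting bound does not depend on $w$, so
$$\mathsf{Reg}\le\sum_{j<J}\Big(\frac{H_{j+1}}{\eta_j}+\frac{\eta_jB_j}{8}\Big)+B_J\le C\sqrt{T\Lambda}\sum_{j\ge0}\sqrt{2^j\delta_j}+C\,2^J\Lambda\le C\sqrt{T\Lambda}. \qquad∎$$

### C.2 Proof of Proposition 3.5

**The sorting tree.** Insert the coordinates $i=2,\dots,n$ one by one into a total order. For coordinate $i$, use binary search among $2^{\lfloor\log_2i\rfloor}$ of the $i$ available positions. This gives a complete comparison tree of depth $\sum_{i=2}^n\lfloor\log_2i\rfloor\ge cn\log n$.

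A node that compares $i$ with $j$ receives the center $e_i-e_j$. A leaf receives the weights $w_i=K^{\operatorname{rank}(i)}$, for a large number $K$. The example is decisive if $x_i>0>x_j$ and $1/K<|x_i/x_j|<K$. As $K\to\infty$, this event has limiting probability at least $\mathbb P(g>-1)^2>0.7$, where $g\sim\mathsf N(0,1)$. So the tree is shattered for large $K$.

**The precision tree.** If $\sigma>1/40$, the sorting tree is already deep enough. Otherwise let $b=\lfloor\log_2(1/(20\sigma))\rfloor$, which is at least $c\log(1/\sigma)$.

On two coordinates, take weights $(\theta,-1)$ with $\theta\in\{(l+\frac12)2^{-b}:0\le l<2^b\}$, and perform binary search for $\theta$. The node with dyadic split point $s\in(0,1)$ receives the center $(1,s)$. With probability above $0.9$, both Gaussians have magnitude at most $2$. In that case $x_1\ge0.95$ and
$$|x_2/x_1-s|\le4\sigma/0.95<2^{-b-1},$$
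so the example is decisive.

Performing these searches successively on $\lfloor n/2\rfloor$ disjoint pairs gives depth at least $cn\log(1/\sigma)$. The deeper of the two trees has depth at least $c\Lambda$.

**From a tree to regret.** We adapt the argument of Ben-David et al. (2009). By truncating the tree, assume $D\le T$. Draw all labels independently and uniformly, so the learner's expected loss is $T/2$.

Starting at the root, play the current center for $L=\lfloor T/D\rfloor$ rounds. Let $Z$ be the sum, over the decisive rounds, of $y_t$ times the label assigned by the left subtree. Move left if $Z\ge0$ and right otherwise. After reaching a leaf, play the zero center.

Given the node, $Z$ is a sum of $L$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability at least $1/2$. By Hölder's inequality,
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge c\sqrt L.$$
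On these decisive rounds, the final leaf errs $|Z|/2$ fewer times than half their number. The labels of all nondecisive rounds are independent of the leaf and of the examples. The leaf's expected loss is therefore at most $T/2-cD\sqrt L$, and $D\sqrt L\ge\sqrt{TD/2}$. ∎

### C.3 Proof of Proposition 3.6

**Sorting.** Choose a uniform leaf of the sorting tree as the target, and play each center on its path once. As $K\to\infty$, with probability tending to one, every label equals the sign of the higher-ranked active coordinate. We may therefore analyze these limiting labels.

Everything the learner sees before the $t$-th label is independent of the $t$-th branch of the path. If $x_i>0>x_j$, that branch determines the label. So each round along the path is a mistake with probability at least $0.35$. This proves the first bound.

**A planar game.** Let the target be $(\theta,-1)$, with $\theta$ uniform on $[0,1]$. Each label reveals the comparison of $\theta$ with $q_t=x_{t,2}/x_{t,1}$. Let $I_t$ be the interval of values consistent with the rounds before $t$. The adversary plays $(1,s_t)$, where $s_t$ is the midpoint of $I_t$. Given the past and $x_t$, the parameter $\theta$ is uniform on $I_t$.

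We have $q_t-s_t=\sigma(g_2-s_tg_1)/(1+\sigma g_1)$. Restricting to $g_1\in[0,1]$ shows that $|q_t-s_t|\le|I_t|/4$ with conditional probability at least $c\min\{1,|I_t|/\sigma\}$. On that event any prediction is wrong with probability at least $1/4$. Thus
$$\mathbb P(\text{mistake in round }t)\ge c\,\mathbb E\min\{1,|I_t|/\sigma\}. \tag{C.1}$$

We bound $|I_t|$ from below in two ways.

- For fixed noise, the possible intervals $I_t$ partition $[0,1]$ into at most $2^{t-1}$ parts. Hence $|I_t|\ge2^{-t}$ with probability at least $1/2$. So (C.1) is at least $c$ for $t\le\log_2(1/\sigma)$.
- Given $\theta$ and the past, each $q_l$ has density at most $\mathbb E|x_{l,1}|/(\sigma\sqrt{2\pi})\le1/\sigma$. With probability at least $1/2$, no $q_l$ with $l<t$ is within $\sigma/(4t)$ of $\theta$. Then $|I_t|\ge\sigma/(4t)$. So (C.1) is at least $c/t$ for every $t$.

For $T\ge n$, play independent planar games on $\lfloor n/2\rfloor$ disjoint pairs of coordinates. Give each game $\lfloor T/\lfloor n/2\rfloor\rfloor\ge T/n$ rounds. Summing the two estimates proves the remaining bounds. ∎

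The lower bounds of Theorem 3.1 now follow. For $\mathsf{Reg}$, use Proposition 3.5. For $\mathsf{Mis}$, the first bound of Proposition 3.6 suffices when $T<n$. Otherwise take the largest of its three bounds, and use $\log(nT/\sigma)=2\log n+\log(1/\sigma)+\log(T/n)$.

### C.4 Proof of Proposition 3.7

Repeat the rounding of Appendix B.1 with $\epsilon=\delta\sigma/(12n)$ and
$$G=\lceil\epsilon^{-1}\log(\Gamma/\epsilon)\rceil\le\epsilon^{-2}\log(e\Gamma).$$
The size bound of Proposition 3.4 then holds with $\sigma/(2\log(e\Gamma))$ in place of $\sigma$.

Fix a center $c_t$ with support $S$, and let $v=\bar w$ with $v_S\ne0$. Normalize so that $\|w_S\|_\infty=\|v_S\|_\infty=1$. The two cases in Appendix B.1 give, for each $i\in S$, either $|w_i-v_i|\le2\epsilon|v_i|$ or $|w_i-v_i|\le\epsilon/\Gamma$.

Put $v'_i=v_ic_{t,i}$, so that $\|v'\|_\infty\ge1/\Gamma$. In both cases $|(w_i-v_i)c_{t,i}|\le2\epsilon\|v'\|_\infty$. Let $\zeta_i=1+\sigma g_{t,i}$ on $S$ and $\zeta_i=0$ elsewhere. Then $h_w(x_t)\ne h_v(x_t)$ requires
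$$|\langle v',\zeta\rangle|\le2\epsilon\|v'\|_\infty\|\zeta\|_1 .$$
This event depends on $w$ only through $v$. By the calculation in (B.1), its probability is at most $12n\epsilon/\sigma=\delta$. Appendices B.2(c) and C.1 apply with this event in place of $\{x_t\in U(v)\}$. ∎

## D Proofs for Section 3.3

### D.1 Proof of Theorem 3.2(a)

Take $\delta=T^{-2}$ and let $v$ be the rounding of $w^\star$. Consider three conditions in round $t$:

- $x_t\notin U(v)$;
- $\|x_t\|_1\le2nT^2$;
- either $x_t=0$ or $\|x_t\|_1\ge\sigma/T^2$.

Each fails with probability at most $T^{-2}$, by Proposition 3.4, Markov's inequality and the Gaussian density bound, respectively. The event that any of them ever fails contributes at most $3$ expected mistakes.

Suppose they always hold, and set $\gamma=\epsilon(\epsilon/2)^n\sigma/T^2$. Positive examples satisfy $\langle v,x_t\rangle>\gamma$, and negative examples satisfy $\langle v,x_t\rangle\le0$. Hence every pair $(w,b)$ within distance $r=\gamma/(8nT^2)$ of $(v,-\gamma/2)$ separates the examples strictly.

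As in Maass and Turán (1994), announce the current proposal of Fact A.3 in dimension $n+1$, and pass each misclassified example to the algorithm as a separating hyperplane. Stop updating if its bound on the number of answers is exceeded. Since $\log(1/r)=O(n\log(nT/\sigma))$, the result follows. ∎

### D.2 Proof of Theorem 3.2(b)

Draw a uniform permutation $\pi$ and put $w^\star_{\pi(i)}=K^{-i}$, with $K$ large. Play $\lfloor n/2\rfloor$ phases of $\lfloor n/4\rfloor$ rounds each. In phase $i$, let $A=[n]\setminus\{\pi(1),\dots,\pi(i-1)\}$ and
$$u_j=\frac{\mathbf 1_A}{|A|}-e_j\qquad(j\in A).$$
These vectors sum to zero. Given the announcement $(w_t,b_t)$, choose the least $j\in A$ with $\langle w_t,u_j\rangle\le0$. Let $s=+1$ if $b_t\le0$, and $s=-1$ otherwise. Play the center $su_j$. By symmetry of the noise, the learner predicts $-s$ with probability at least $1/2$.

Define the *ideal label* to be the sign of coordinate $\pi(i)$ of the center. It equals $s$ unless $j=\pi(i)$. This coordinate has magnitude at least $1/n$, so noise flips it with probability at most $e^{-n^2/2}$. For large enough $K$, all true labels are therefore ideal except with probability at most $n^2e^{-n^2/2}$. It suffices to analyze the game with ideal labels.

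In that game, given the history before phase $i$, the index $\pi(i)$ is uniform on $A$. Consider a fictitious run of the phase in which each label is the current $s$. This run is independent of $\pi(i)$, and in expectation the learner errs in at least half of its rounds. It uses at most $n/4\le|A|/2$ indices $j$. Conditionally on the whole run, $\pi(i)$ avoids these indices with probability at least $1/2$. In that case the fictitious run coincides with the ideal one.

The expected number of mistakes is thus at least $\frac14\lfloor n/2\rfloor\lfloor n/4\rfloor-o(1)$, which exceeds $n^2/40$ for large $n$. ∎

## E Proofs for Section 3.4

### E.1 Proof of Lemma 3.9

Let $J=\lfloor d/k\rfloor$ and $\gamma=d^{-4}$. Suppose a polynomial-time learner makes $o(Jm)$ expected mistakes against all oblivious realizable adversaries.

**An oblivious adversary.** Initially no coordinate is retired. For phases $i=1,\dots,J$, do the following.

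1. Sample a sequence $z_1,\dots,z_m$ from $P$, together with its vector $u^{(i)}$.
2. Embed these vectors in the first $d$ unretired coordinates of $\mathbb R^n$.
3. Draw independent uniform signs $\xi_t$, and use $\xi_tz_t$ as the centers of the phase.
4. Retire the support of $u^{(i)}$.

At most $Jk\le d$ coordinates are ever retired, so step 2 is always possible. Also $Jm\le T$; the remaining rounds use the zero center. The target is
$$w^\star=\sum_{i=1}^J\beta^{-i}u^{(i)},\qquad\beta=6/\gamma .$$

With probability $1-o(1)$, all $J$ sequences have margin $\gamma$ and every noise entry has magnitude at most $\gamma/2$. The latter holds because $\gamma/(2\sigma)=16d$.

On this event, consider an example $x$ in phase $i$ with sign $\xi$. It satisfies $\|x\|_\infty\le2$. Because zeros are preserved, it is exactly orthogonal to $u^{(l)}$ for every $l<i$. Therefore
$$\beta^i\xi\langle w^\star,x\rangle\ge\frac\gamma2-2\sum_{l\ge1}\beta^{-l}\ge\frac\gamma2-\frac{2\gamma}5>0 .$$
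So with probability $1-o(1)$, every label in the $J$ phases equals the corresponding sign $\xi_t$.

**A test.** Given a sequence drawn from $P$ or $Q$, choose $i\in[J]$ uniformly. Simulate the learner on phases $1,\dots,i-1$ using fresh samples from $P$, and on phase $i$ using the given sequence. Add the Gaussian perturbations, and use the signs $\xi_t$ as labels throughout. Output "$P$" if the learner makes at most $m/4$ mistakes in phase $i$. The test runs in polynomial time and does not need $u^{(i)}$.

Under $P$, the simulation is within total variation $o(1)$ of the first $i$ phases of the game above. In that game, a uniformly chosen phase contains $o(m)$ expected mistakes. By Markov's inequality, the test outputs "$P$" with probability $1-o(1)$.

Under a sign-invariant law, the sequence $(\xi_tz_t)_{t\le m}$ is independent of $(\xi_t)_{t\le m}$. Each label in phase $i$ is then independent of everything the learner has seen. The number of mistakes is $\operatorname{Binomial}(m,1/2)$. Hence under $Q$ the test outputs "$P$" with probability $o(1)$. This contradicts the hardness of the block. ∎

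### E.2 Proof of Proposition 3.10

Let $\operatorname{clip}$ denote entrywise truncation to $[-1,1]$. It is odd, so it preserves sign invariance. In each construction, $P$ and $Q$ are the images of the planted and null distributions under one polynomial-time randomized map. Hardness is therefore inherited, and it remains to check Definition 3.8.

**From planted biclique.** Fix $\kappa\in(0,1/20)$ and set
$$a=\lceil M^{1/2-\kappa}\rceil,\quad b=\lceil M^{3/4+\kappa}\rceil,\quad N=\lceil M^{3/2+4\kappa}\rceil,\quad p=\frac b{aM}.$$
These parameters satisfy Assumption 2.1. Put $d=N+M$, $m=M$ and $k=3b$. The map has four steps.

1. Multiply each input entry by an independent copy of $|g|$, where $g\sim\mathsf N(0,1)$. Call the result $Y$.
2. Draw $B\in\{0,1\}^{M\times M}$ with independent $\operatorname{Bernoulli}(p)$ entries, and put
$$R=\frac{p\mathbf 1\mathbf 1^\top-B}{\sqrt{pM}\,\log M}.$$
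If $\|R\|\ge1$, reset $R=0$.
3. Form $W=RY+LG$, where $L$ is the Cholesky factor of $I-RR^\top$ and $G$ is a fresh $M\times N$ standard Gaussian matrix.
4. Output $z_t=\operatorname{clip}\big((W_t,\ \omega_te_t)/d\big)$. Here $W_t$ is row $t$ of $W$, $e_t\in\mathbb R^M$, and the $\omega_t$ are independent uniform signs.

Under the null, $Y$ is standard Gaussian. Given $R$, the columns of $W$ are independent centered Gaussians with covariance $RR^\top+LL^\top=I$. So $Q$ is sign-invariant.

Now let $A$ and $S$ be the planted rows and columns. Each estimate below fails with probability $M^{-\omega(1)}$.

Since $pM=b/a$ grows polynomially, Fact A.4 shows that $R$ is not reset. Let $E$ be the set of $t$ such that $B_{ti}=1$ for some $i\in A$. Its size is binomial with mean at most $paM=b$, so $|E|\le2b$.

For $t\notin E$ and $i\in A$, we have $R_{ti}=\rho:=\sqrt{p/M}/\log M$. Thus
$$\sum_{j\in S}W_{tj}=\rho\sum_{i\in A,\,j\in S}Y_{ij}+\zeta_t,$$
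where, given $R,A,S$, the term $\zeta_t$ is a centered Gaussian of variance at most $b$. Hence $|\zeta_t|\le\sqrt b\log M$ for all such $t$. The double sum consists of $ab$ independent copies of $|g|$, so it is at least $ab/2$. Finally,
$$\rho ab=\sqrt b\cdot\frac{b\sqrt a}{M\log M}\ge\sqrt b\cdot\frac{M^{\kappa/2}}{\log M}.$$
It follows that $\sum_{j\in S}W_{tj}\ge1$ for all $t\notin E$, once $M$ is large.

For the rows in $E$, we use their private coordinates. All columns of $Y$ and $G$ have norm at most $2\sqrt M$, so $|W_{tj}|\le4\sqrt M\le M$ and no entry is clipped. Let
$$u=d^{-2}\Big(\mathbf 1_S,\ 2bM\sum_{t\in E}\omega_te_t\Big),$$
with $u=0$ if $|E|>2b$. This vector has at most $3b$ nonzero entries. For large $M$ we have $\|u\|_1\le(b+4b^2M)/d^2\le1$.

For $t\notin E$, we get $\langle u,z_t\rangle\ge d^{-3}$. For $t\in E$, we get $\langle u,z_t\rangle\ge(2bM-bM)d^{-3}\ge d^{-3}$. So $(P,Q)$ is a block, with
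$$m/k\asymp d^{(1/4-\kappa)/(3/2+4\kappa)}.$$
The exponent tends to $1/6$ as $\kappa\to0$.

**From negative-spike sparse PCA.** Let $k$ and $v$ be as in Assumption 2.2, and let $m=\lfloor d^{1-\kappa}\rfloor$. Map the samples $g_1,\dots,g_m$ to
$$z_t=\operatorname{clip}\big((g_t+d^{-2}\mathbf 1)/d\big).$$

Under the null, the shift changes the joint law by at most $d^{-2}\sqrt{dm}\le1/d$ in total variation. Without the shift, the law is sign-invariant.

Under the planted law, $\langle v,\mathbf 1\rangle\ne0$ because $k$ is odd. Put $u=\operatorname{sign}(\langle v,\mathbf 1\rangle)\,v/\sqrt k$. Then $\|u\|_1=1$, $\langle u,\mathbf 1\rangle\ge1/k$, and $\langle u,g_t\rangle\sim\mathsf N(0,d^{-6}/k)$. With probability $1-d^{-\omega(1)}$, no entry is clipped and
$$\langle u,z_t\rangle\ge\frac1d\Big(\frac1{d^2k}-\frac{\log d}{d^3}\Big)\ge d^{-4}\qquad\text{for all }t.$$
So $(P,Q)$ is a block with $m/k\asymp d^{1/2-\kappa}$. Taking $\kappa<\alpha$ completes the proof. ∎
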